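# AN EXPONENTIAL LOWER BOUND FOR THE PIECEWISE APPROACH WITH STEEPEST TRANSITIONS AND TWO COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Geoffrion's piecewise approach optimizes a decomposable system one region at a time, using an improving feasible direction to select the next region. We show that, when this direction is the steepest one, the number of iterations can be exponential in the number $k$ of subsystems. The examples have two coupling constraints, and each subsystem consists of at most three bounded variables. They may be taken linear or strictly concave quadratic. The count is at least of order $2^{k/8}$ under Geoffrion's own $l_\infty$ normalization, and of order $2^{k/2}$ under any fixed $l_p$ normalization with $1<p<\infty$. It holds however ties are broken, provided that a subsystem changes basis only when the direction requires it. With one coupling constraint, under mild conditions on degeneracy and ties, the count is at most the total number of subsystem regions.

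---

A DECOMPOSITION method should be at its best on a system with many small subsystems and few shared resources. Consider the problem

$$\text{maximize}\ \sum_{i=1}^k f_i(x_i)\quad\text{subject to}\quad x_i\in X_i\ \ (i=1,\dots,k),\qquad \sum_{i=1}^k G_ix_i\le b, \tag{1}$$

with $m$ coupling constraints and polyhedral sets $X_i$. GEOFFRION [6] developed three ways of solving such problems by allocating $b$ among the subsystems. He asked how their work grows with $k$ and $m$, and suggested that one of them, the piecewise approach, might be the most efficient for quadratic programs. This study examines its worst case.

The *piecewise approach* descends from the partitioning method of ROSEN [12]; a close relative is used to coordinate electric power systems [8]. It optimizes over all allocations for which the present subsystem bases remain feasible, changes some of the bases, and repeats. It is finite because no combination of bases can recur. For subsystems of bounded size, that argument gives a bound of $2^{O(k)}$ iterations.

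A *transition* is the change of bases between two iterations. Geoffrion's addition to Rosen's scheme was to let an improving feasible direction determine the transition. He also derived a linear program for the *steepest* such direction, and proposed it for this purpose. We analyze that combination.

With only *two coupling constraints*, the bound $2^{O(k)}$ looks far too generous. For small linear subsystems, the plane of resource prices divides into just $O(k^2)$ cells on which all responses are constant. Multidimensional search can solve programs of this general shape in linear time [10]. Nevertheless, the worst case turns out to be $2^{\Theta(k)}$.

The closest earlier lower bounds are of two kinds. First, a single parametric linear or quadratic program can have exponentially many regions [5, 11]. This slows the piecewise approach only when some subsystem is large. Second, the example of KLEE AND MINTY [9] has been adapted to the steepest-edge simplex rule by GOLDFARB AND SIT [7], to other normalizations by BLACK [2], and to active-set methods for convex maximization by BACH ET AL. [1]. Those results concern other algorithms, and their examples use a growing number of constraints to link the variables. Here just two constraints are not simple bounds, and each iteration solves a master problem involving every subsystem. We know of no earlier superpolynomial lower bound for the piecewise approach with $m$ and the subsystem size both fixed. The plan of making an improvement method count in binary is familiar; see, for example, FRIEDMANN [4].

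## 1. PLAN AND NOTATION

SECTION 2 states the procedure and the main theorem. Section 3 constructs the examples and solves their master problems. Section 4 determines the steepest directions and completes the proof, and Section 5 extends it to quadratic programs. Section 6 gives two upper bounds that limit how far the result can be strengthened. Section 7 contains some discussion.

We reverse the signs used in reference 6, so that allocations are amounts consumed. Prices and objective coefficients are row vectors, and $e=(1,1)$. A family $(x_i)$ is *balanced* if $\sum_iG_ix_i=0$.

## 2. THE PROCEDURE AND THE LOWER BOUND

LET $v_i(y_i)$ be the optimal value of the subproblem

$$\text{maximize } f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad G_ix_i\le y_i .$$

Then (1) amounts to maximizing $\sum_i v_i(y_i)$ subject to $\sum_i y_i\le b$.

In the linear case, the *region* of an optimal basis is the set of $y_i$ for which that basis is feasible. In the strictly concave quadratic case, an *optimal index set* takes the place of the basis [6, Sec. 5.2]. This is a set of constraints with independent normals such that maximizing $f_i$, with just these constraints imposed as equations, gives a feasible point and nonnegative multipliers. Its region is the set of $y_i$ for which it has this property.

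**PIECEWISE APPROACH WITH STEEPEST TRANSITIONS**

*Step 1.* Solve the subproblems at a given feasible allocation $y^0$. Record an optimal basis and its region $\mathcal R_i$ for each.

*Step 2.* Find an optimal solution $y'$ of the master problem

$$\text{maximize}\ \sum_i v_i(y_i)\quad\text{subject to}\quad y_i\in\mathcal R_i\ \text{ for all } i,\qquad \sum_i y_i\le b. \tag{2}$$

*Step 3.* Stop if $y'$ is an optimal allocation. Otherwise, writing $v_i'$ for the directional derivative, find a solution $z$ of

$$\text{maximize}\ \sum_i v_i'(y_i';z_i)\quad\text{subject to}\quad \sum_i z_{il}\le0\ \text{ for each exhausted resource } l,\qquad \|z\|_p\le 1. \tag{3}$$

Keep each basis that stays feasible at $y'+\theta z$ for small $\theta>0$. Replace each of the others by an optimal basis that does, and return to Step 2.

The norm is taken over all $km$ components of $z$. For $p=\infty$, (3) is problem (18) of reference 6. An *iteration* is an execution of Step 2. A *run* is an execution of the procedure with any resolution of ties. The payoff increases strictly from each iteration to the next.

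**THEOREM 1.** *Let $1<p\le\infty$ and $n\ge1$. Put $k=8n+6$ if $p=\infty$, and $k=2n+2$ otherwise. There is a linear program* (1) *with rational data and $m=2$, in which each $X_i$ is a box of dimension at most three, and there is a starting allocation, such that every run takes at least $2^{n+1}-2$ iterations. The payoffs of the first $2^n-2$ iterations lie between zero and one-third of the optimal value.*

## 3. A COUNTER BUILT FROM TWO RESOURCES

CALL THE resources *fuel* and *water*. Each binary digit will be a seller and a buyer of water, and will equal 1 when they have completed a profitable trade.

If the seller is allowed to act first, the price of water falls and the sellers of all lower digits undo their sales. When the buyer follows, the price rises and the lower buyers undo their purchases. These two events perform a carry. The difficulty is to make (3) release the right subsystem each time while restraining the others.

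### 3.1 The Data

An *activity* $(c;d_1,d_2)$ is a variable that consumes $d_1$ units of fuel and $d_2$ units of water per unit. Its objective coefficient is

$$\hat c=c+T(d_1+d_2),\qquad T=3^{n+3}.$$

We take $b=0$. The terms in $T$ cancel at balanced points, and serve only to make waste unattractive. The subsystems are of the following kinds, where $j=1,\dots,n$.

| Subsystem | Activity | Range |
|---|---|---|
| Seller $S_j$ | forward: $(a_j;\ \kappa,-1)$ | $[0,3^j]$ |
| | reverse: $(-a_j';\ -\kappa,1)$ | $[0,1]$ |
| Buyer $B_j$ | forward: $(a_j;\ \kappa,1)$ | $[0,3^j]$ |
| | reverse: $(-a_j';\ -\kappa,-1)$ | $[0,1]$ |
| Supplier | $(0;\ -1,0)$ | $[-U,U]$ |
| Tank | $(c;\ d_1,1)$, with $-1\le c\le1$ | $[0,\ 1/(\text{number of tanks})]$ |
| Decoy | $u^+$: $(2-\delta;\ 2,1)$ | $[0,1]$ |
| | $u^-$: $(2-\delta;\ 2,-1)$ | $[0,1]$ |
| | $u^0$: $(-1;\ -1,0)$ | $[0,1]$ |

There is one supplier. The integer $U$ exceeds the total fuel that the other subsystems can consume or release, so the supplier can always balance the fuel without reaching a bound.

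*For $p=\infty$*, put $\delta=1/(4n)$ and $M=2n+1$. Both $S_j$ and $B_j$ have $\kappa=3^j$, and

$$a_j=3^j-2j\delta,\qquad a_j'=a_j+\delta .$$

There are $M$ decoys, $M$ tanks $(1;0,1)$, $M$ tanks $(-1;0,1)$, one tank $(0;-2,1)$, and one tank $(0;2,1)$. Thus $k=8n+6$, and every coefficient has $O(n)$ binary digits.

*For $p<\infty$*, put $A=2n+2$ and $K=\lceil160A(6n)^{p-1}\rceil$. Give $S_j$ the coefficient $\kappa=K^{2j-1}$ and $B_j$ the coefficient $\kappa=K^{2j}$, and let

$$a_j=2j+1,\qquad a_j'=2j+2 .$$

There is one tank $(0;0,1)$, and there are no decoys. Thus $k=2n+2$.

In both cases

$$2<a_1<a_1'<a_2<a_2'<\dots<a_n<a_n'<T. \tag{4}$$

Every subproblem has the following nondegeneracy property:

$$\hat c_i\ \text{is not a linear combination of fewer than } \dim x_i \text{ of its constraint normals.} \tag{5}$$

For tanks and the supplier, this says that $\hat c_i\ne0$. For a seller or buyer, the normals are multiples of $(1,0)$, $(0,1)$, and $(1,-1)$, while the entries of $\hat c_i$ are nonzero and sum to $a_j-a_j'\neq0$. For a decoy, the normals are the unit vectors, $(2,2,-1)$, and $(1,-1,0)$. No two of them span $\hat c_i=(2-\delta+3T,\ 2-\delta+T,\ -1-T)$.

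By (5), all nonbasic reduced costs in an optimal basis are nonzero, so subproblem solutions are unique. With bounds handled implicitly, a basis consists of two of at most five columns, slacks included. Each subsystem therefore has at most ten regions.

### 3.2 Verification by Prices

Call an activity *free* if it is basic. Problem (2) optimizes over the free activities and the basic slacks, with all other variables held at their bounds. The *reduced payoff* of an activity at the price $\pi=(\pi_1,\pi_2)$ is $c-\pi_1d_1-\pi_2d_2$.

**LEMMA 1.** *Let $x$ be balanced, lie within its bounds, and give the nonbasic activities their present values. Suppose that, at some $\pi$ with $\|\pi\|_\infty<T$, the free activities with positive reduced payoff are at their upper bounds, those with negative reduced payoff are at their lower bounds, and the remaining free activities have linearly independent columns. Then $y_i=G_ix_i$ is the unique solution of* (2), *and $x_i$ solves the $i$th subproblem there.*

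*Proof.* Use $Te+\pi>0$ as the multiplier of the coupling constraints. Complementary slackness shows that $x$ is optimal, that every optimal solution has zero slacks, and that it agrees with $x$ wherever the reduced payoff is nonzero. Balance determines the remaining activities. ∎

At such a point, call a displacement $w_i$ *admissible* if it respects the bounds active at $x_i$. As in problem (24) of reference 6, linear programming sensitivity turns (3) into

$$\text{maximize}\ \sum_i\hat c_iw_i\quad\text{subject to}\quad w_i\text{ admissible},\quad G_iw_i\le z_i,\quad \sum_iz_i\le0,\quad\|z\|_p\le1. \tag{6}$$

Define the *local problem* of subsystem $i$ at the price $\pi$ to be the maximization, over admissible $w_i$, of

$$(c_i-\pi G_i)w_i\quad\text{subject to }\|G_iw_i\|_\infty\le1\qquad(p=\infty),$$

$$(c_i-\pi G_i)w_i-\tfrac1p\|G_iw_i\|_p^p\qquad(p<\infty).$$

**LEMMA 2.** *Let $\|\pi\|_\infty<T-2$, and suppose the local problems have a balanced family of optimal solutions $\bar w_i$ with positive total value. For $p=\infty$, assume each local optimal value is at most $2$. For $p<\infty$, assume $\|G_i\bar w_i\|_\infty\le1$ for all $i$. Then the present allocation is not optimal. Moreover, every solution of* (6) *has $z_i=G_iw_i$, and $w$ is a balanced family of local optima, up to a common positive factor when $p<\infty$.*

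*Proof.* For $p<\infty$, replace the norm constraint by the penalty $\|z\|_p^p/p$. By homogeneity this only rescales the solutions when the optimal value is positive.

There are vectors $s_i$ with $\|s_i\|_\infty\le2$ such that $(c_i-(\pi+s_i)G_i)w_i\le0$ for all admissible $w_i$. For $p=\infty$, duality supplies one with $\|s_i\|_1$ equal to the local optimal value. For $p<\infty$, take the gradient of $\|\cdot\|_p^p/p$ at $G_i\bar w_i$. Now

$$\sum_i\hat c_iw_i=\sum_i(c_i-(\pi+s_i)G_i)w_i+\sum_is_iz_i+\sum_i(Te+\pi+s_i)(G_iw_i-z_i)+(Te+\pi)\sum_iz_i .$$

Subtract the penalty from the second term if $p<\infty$. The choice $w_i=\bar w_i$, $z_i=G_i\bar w_i$ maximizes each of the four terms. It is therefore optimal, and its value is positive.

Every optimal solution must then make the last two terms vanish. Their multipliers are positive, so $z_i=G_iw_i$ and $\sum_i z_i=0$. The objective is now the sum of the local objectives, each of which must be at its maximum. ∎

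The rates of change of the basic solutions chosen in Step 3, together with $z$, solve (6). Thus, in the setting of Lemma 2, *an activity that moves is free in the next iteration, and a subsystem that does not move keeps its basis.*

Call the sellers and buyers *traders*. Since $a_j<a_j'$, a trader never operates both of its activities. It is *home* when both are zero, *out* when the forward activity is at its upper bound, and *back* when the reverse activity is at its upper bound. It *advances* when it moves in the direction from back to out, and *retreats* when it moves the other way.

A trader's two columns are parallel, so at most one is basic. We call the trader *open* if its forward activity is free, and *shut* if its reverse activity is free. In every basis that occurs below, the nonbasic activities are zero. Transitions then obey the following rule.

> A trader at home becomes open if it advances and shut if it retreats. Every other trader keeps its status. Tanks and the supplier stay free.

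### 3.3 The Master Problems

For $0\le r\le2^n-1$, write $r=\sum_ir_i2^{i-1}$ in binary. Let $x(r)$ be the balanced point at which $S_i$ and $B_i$ are both out if $r_i=1$ and both home if $r_i=0$, with all tanks and decoys at zero.

For $r<2^n-1$, let $j$ be the least index with $r_j=0$. We define two kinds of configurations of free activities. In both:

- the tanks and the supplier are free;
- $S_j$ and $B_1,\dots,B_{j-1}$ are open;
- for $i>j$, $S_i$ and $B_i$ are open if $r_i=1$ and shut if $r_i=0$.

They differ as follows, where $C\subseteq\{1,\dots,j-1\}$.

| Configuration | $B_j$ | $S_i$ for $i<j$ | Free in each decoy |
|---|---|---|---|
| Surplus $(r,C)$ | shut | shut if $i\in C$, otherwise open | $u^-,u^0$ |
| Shortage $r$ | open | shut | $u^+,u^0$ |

**LEMMA 3.** *In shortage configuration $r$, the unique master solution is $x(r+1)$. In surplus configuration $(r,C)$, it is the balanced point $x(r,C)$ obtained from $x(r)$ as follows: fill the tanks; for $i<j$, put $S_i$ back if $i\in C$ and home otherwise; set the forward activity of $S_j$ to*

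$$1+|C|+\sum_{i<j}3^i; \tag{7}$$

*and adjust the supplier.*

*Proof.* For the shortage, take $\pi=(0,\rho)$, where $\rho<a_j$ exceeds $2$ and every $a_i$ with $i<j$. By (4), the forward reduced payoff is positive for all sellers and for $B_i$ with $i\ge j$. It is negative for $B_i$ with $i<j$. The reduced payoffs of the free reverse activities, the tanks, $u^+$, and $u^0$ are negative. Only the supplier has reduced payoff zero. Lemma 1 gives $x(r+1)$.

For the surplus, take $\pi=(0,-a_j)$. Open buyers go out, and shut buyers stay home. An open seller $S_i$ has reduced payoff $a_i-a_j$. A shut one has reduced payoff $a_j-a_i'$, which is positive for $i<j$ and negative for $i>j$. Tanks have positive reduced payoff, while $u^-$ and $u^0$ have negative reduced payoff. The two activities with reduced payoff zero belong to $S_j$ and the supplier, and their columns are independent. Water balance gives (7), which lies strictly between $0$ and $3^j$. Lemma 1 applies again. ∎

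We can force the first configuration to be surplus $(0,\emptyset)$. Set the forward activity of $S_1$ to $1$. Give the other free activities of that configuration a small positive rational value, except for the supplier, which balances the fuel. Total water consumption is negative, so the resulting point $x^0$ gives a feasible allocation $y_i^0=G_ix_i^0$.

Each $x_i^0$ solves its subproblem. A multiplier is $Te+\pi$, where $\pi=(1,\delta)$ for a decoy. For any other subsystem, take $\pi_1=0$ and choose $\pi_2$ to make the free activity's reduced payoff zero (with $\pi_2=0$ for the supplier). Since the solutions are unique, the activities strictly between their bounds are basic in every optimal basis.

## 4. THE STEEPEST TRANSITIONS

WE SHALL show that every run passes from $x(r)$ through one or more points $x(r,C)$ to $x(r+1)$. Throughout, $r<2^n-1$, and $j$ is the least index with $r_j=0$.

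### 4.1 The $l_\infty$ Normalization

Fuel has price $0$ in the master problems. The decoys raise its price to $1$ in the direction-finding problem, which discourages the traders from advancing. The decoys themselves never operate while the counter runs, because each master problem reverses the price of water on them.

**LEMMA 4.** *Let $p=\infty$. The points $x(r)$ and $x(r,\emptyset)$ are not optimal, and every solution of* (6) *has the following properties.*

(a) *At $x(r)$, $S_j$ advances, every other trader at home retreats, and $u^-$ and $u^0$ increase in every decoy.*

(b) *At $x(r,\emptyset)$, $B_j$ advances, every other trader at home retreats, and $u^+$ and $u^0$ increase in every decoy.*

*Proof.* Put $t=2j\delta$, so that $\delta<t\le\frac12$.

(a) Take $\pi=(1,t)$. The forward and reverse reduced payoffs are

$$2(j-i)\delta\ \text{ and }\ (2(i-j)-1)\delta\quad\text{for }S_i,\qquad\quad -2(i+j)\delta\ \text{ and }\ (2(i+j)-1)\delta\quad\text{for }B_i .$$

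A trader of level $i$ can move at speed at most $3^{-i}$. Hence all buyers, and the sellers with $i>j$, retreat at full speed. The sellers with $i<j$ are out and remain so. Seller $S_j$ may advance at any speed $\xi\in[0,3^{-j}]$.

In a decoy, the reduced payoffs of $u^+,u^-,u^0$ are $-t-\delta$, $t-\delta$, and $0$. Its local optima leave $u^+$ at zero, raise $u^-$ at speed $1$, and raise $u^0$ at any speed in $[1,3]$.

The tanks are empty, and only those with positive reduced payoff move. The rates of consumption in the local optima are therefore as follows.

| Subsystems | Fuel | Water |
|---|---|---|
| $S_j$ | $3^j\xi$ | $-\xi$ |
| $S_i$, $i>j$ | $-(n-j)$ | $\sum_{i=j+1}^n3^{-i}$ |
| All buyers | $-n$ | $-\sum_{i=1}^n3^{-i}$ |
| Tanks $(1;0,1)$ | $0$ | $M$ |
| Tank $(0;-2,1)$ | $-1$ | $1/2$ |
| Supplier | $-1$ | $0$ |
| Decoys | any amount in $[-M,M]$ | $-M$ |

Water balances exactly when

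$$\xi=\tfrac12-\sum_{i=1}^j3^{-i}=\tfrac12\,3^{-j}.$$

This speed is permitted and positive. Fuel then balances if the decoys take $2n-j+\frac32$, which is less than $M$. Every local value is at most $1$, and the supplier's equals $1$. Lemma 2 proves (a).

(b) Take $\pi=(1,-t)$. This interchanges the reduced payoffs of sellers and buyers, and those of $u^+$ and $u^-$. No seller is back at $x(r,\emptyset)$, so all sellers retreat at full speed. So do the buyers with $i>j$. The buyers with $i<j$ remain out, and $B_j$ may advance at any speed $\xi\in[0,3^{-j}]$.

The tanks are now full. Those that move are the $M$ tanks $(-1;0,1)$ and the tank $(0;2,1)$, all of which drain. We obtain the same table with the water column negated. Again $\xi=\frac12 3^{-j}$, and Lemma 2 applies. ∎

By the transition rule, (a) produces surplus configuration $(r,\emptyset)$, and (b) produces shortage configuration $r$.

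### 4.2 The Other Normalizations

For $p<\infty$, a subsystem's speed grows with its reduced payoff. A trader that uses comparatively little fuel per unit of water can then outbid all the later ones without help from decoys.

Number the tank $0$ and the traders $S_1,B_1,S_2,B_2,\dots$ as $1,2,\dots,2n$. Trader $h$ then has $\kappa=K^h$. For each of these subsystems, define the *bid* $\beta_h$ as its gain in $c$-payoff per unit of additional water, and the *ask* $\alpha_h$ as its loss per unit of water given up. An impossible move has bid $-\infty$ or ask $+\infty$. We need the following values of $(\beta,\alpha)$.

| Subsystem | Position and (bid, ask) |
|---|---|
| $S_i$ | back: $(-\infty,-a_i')$; home: $(-a_i',-a_i)$; between home and out: $(-a_i,-a_i)$; out: $(-a_i,+\infty)$ |
| $B_i$ | home: $(a_i,a_i')$; out: $(-\infty,a_i)$ |
| Tank | empty: $(0,+\infty)$; full: $(-\infty,0)$ |

The finite values are integers in $[-A,A]$, and no two subsystems share one.

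**LEMMA 5.** *Let $1<p<\infty$, and consider a point $x(r)$ or $x(r,C)$. Suppose trader $g$ satisfies*

(i) $\max_{h<g}\beta_h\le\min_{h<g}\alpha_h$;

(ii) *for some $h<g$, either $g$ is a seller and $\alpha_g<\beta_h$, or $g$ is a buyer and $\beta_g>\alpha_h$.*

*Then the point is not optimal. In every solution of* (6), *trader $g$ advances, and every later trader that can retreat does so.*

*Proof.* Let $1/p+1/q=1$. Write $\xi_h$ for the rate of fuel consumption of trader $h$, so that $\xi_h>0$ means advance. Write $\xi_0$ for the tank's rate of water consumption.

Per unit of $|\xi_h|$, taking water has reduced payoff $K^{-h}(\beta_h-\pi_2)\mp\pi_1$, and giving it up has reduced payoff $K^{-h}(\pi_2-\alpha_h)\mp\pi_1$. The sign is minus for an advance and plus for a retreat, and the term in $\pi_1$ is absent for the tank. At most one of the two payoffs is positive. Let $\gamma_h$ be that one, or zero if neither is positive.

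The local optimum has

$$|\xi_h|=(\gamma_h/\nu_h)^{q-1},$$

where $\nu_0=1$ and $\nu_h=1+K^{-hp}\le2$ for $h\ge1$. The supplier provides fuel at rate $\psi(\pi_1)=\operatorname{sgn}(\pi_1)|\pi_1|^{q-1}$. The sum of the local values is $\Phi(\pi)/q$, where

$$\Phi(\pi)=|\pi_1|^q+\sum_h\nu_h^{1-q}\gamma_h^q .$$

The function $\Phi/q$ is convex and differentiable, and its gradient is minus the total rate of consumption. A minimizer therefore gives a balanced family.

*Location of the minimizers.* By (i), some $\mu\in[-A,A]$ separates the bids from the asks of the subsystems preceding $g$. Then $\Phi(0,\mu)\le2(2AK^{-g})^q$. Every $\pi$ with $\Phi(\pi)\le\Phi(0,\mu)$ consequently satisfies

$$|\pi_1|\le4AK^{-g},\qquad \gamma_h\le4AK^{-g}\quad\text{for all }h. \tag{8}$$

For $h<g$, this gives $\beta_h-8A/K\le\pi_2\le\alpha_h+8A/K$.

Write the reduced payoff for an advance of $g$ as $K^{-g}\Delta-\pi_1$. The last inequalities, (ii), and integrality give $\Delta\ge\frac12$, while (8) gives $\Delta\le8A$. Hence $|\pi_2|\le9A$. The minimizers of $\Phi$ thus form a nonempty compact set. At each of them all speeds are below $1$, and $\|\pi\|_\infty<T-2$, as Lemma 2 requires. Fix a minimizer.

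*The earlier subsystems move little fuel.* By (8), a subsystem $h<g$ takes water only if $\pi_2<\beta_h+\frac14$, and gives it up only if $\pi_2>\alpha_h-\frac14$. Among these subsystems, the ask of one exceeds the bid of any other by at least $1$. Those that move therefore all take water or all give it up. Water balance yields

$$\sum_{h<g}K^{-h}|\xi_h|\le\sum_{h\ge g}K^{-h}|\xi_h|,\qquad\text{and so}\qquad\sum_{h<g}|\xi_h|\le\tfrac12\sum_{h\ge g}|\xi_h| .$$

Fuel balance now gives

$$\psi(\pi_1)=\sum_{h\ge1}\xi_h\ \ge\ \sum_{h\ge g}\left(\xi_h-\tfrac12|\xi_h|\right). \tag{9}$$

*The later traders retreat.* Put $\eta=10AK^{-g-1}$. For $h>g$, the reduced payoff of a possible advance is within $\eta$ of $-\pi_1$, and that of a possible retreat is within $\eta$ of $\pi_1$.

Suppose that $\pi_1\le\eta$. Since $\eta\le K^{-g}/4$, trader $g$ advances with $\xi_g\ge(K^{-g}/8)^{q-1}$. Each later trader has $\xi_h\ge-(2\eta)^{q-1}$. By (9),

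$$\tfrac12(K^{-g}/8)^{q-1}\le\eta^{q-1}+\tfrac32(2n-1)(2\eta)^{q-1}<3n(2\eta)^{q-1}.$$

This says that $K<160A(6n)^{p-1}$, contrary to the choice of $K$.

Thus $\pi_1>\eta$. For every later trader, a possible advance has negative reduced payoff and a possible retreat has positive reduced payoff.

*Trader $g$ advances.* Otherwise $\xi_h\le0$ for all $h\ge g$. The bound on the earlier subsystems then gives

$$\psi(\pi_1)=\sum_{h\ge1}\xi_h\le-\tfrac12\sum_{h\ge g}|\xi_h|\le0,$$

which contradicts $\pi_1>0$. Finally $\Phi(\pi)>0$, and Lemma 2 completes the proof. ∎

There are three situations in which to apply the lemma.

*At $x(r)$*, take $g=S_j$. The largest earlier bid is the tank's bid of $0$, and all earlier asks are positive. Also $\alpha_g=-a_j<0$. Hence $S_j$ opens and all other traders at home are shut. The next configuration is surplus $(r,\emptyset)$.

*At $x(r,C)$ with $C\ne\{1,\dots,j-1\}$*, let $i$ be the least index missing from $C$, and take $g=S_{i+1}$. The only finite earlier bid is $-a_i'$, and the least earlier ask is $-a_i$. Also $\alpha_g\le-a_{i+1}<-a_i'$. Thus $B_j$ and the higher traders at home remain shut. The sellers indexed by $C$ are back, so they remain shut too. The next configuration is surplus $(r,C')$ with $C'\supseteq C$. The inclusion is strict because the payoff must increase.

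*At $x(r,C)$ with $C=\{1,\dots,j-1\}$*, take $g=B_j$. The largest earlier bid and the least earlier ask both equal $-a_j$. The bid $\beta_g=a_j$ exceeds the tank's ask of $0$. Hence $B_j$ opens and no other status changes. The next configuration is shortage $r$.

### 4.3 Proof of Theorem 1

The run begins in surplus configuration $(0,\emptyset)$. By Lemma 3 and the transitions just established, it visits $x(1),x(2),\dots,x(2^n-1)$ in order, taking at least two iterations to reach each from the stage before. This gives $2^{n+1}-2$ iterations.

The payoff at $x(r)$ is $\sum_i2r_ia_i3^i$. The terms for $i<n$ together amount to less than half of $2a_n3^n$. The payoff at $x(2^{n-1}-1)$ is therefore less than one-third of that at $x(2^n-1)$. The former point is reached no earlier than iteration $2^n-2$. Finally, the payoffs are increasing, and the first is nonnegative because $x=0$ is feasible in the first master problem. ∎

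## 5. THE QUADRATIC CASE

STRICT CONCAVITY does not remove the difficulty. A small quadratic term leaves the regions intact and preserves all the decisions made above.

**THEOREM 2.** *In the examples of Theorem 1, replace each objective by $f_i(x_i)=\hat c_ix_i-\epsilon\|x_i\|_2^2$. For all sufficiently small $\epsilon>0$, depending on $n$ and $p$, both conclusions hold for the quadratic version of the procedure.*

*Proof.* Consider the cones generated by independent sets of outward constraint normals of a subproblem. By (5), $\hat c_i$ is in the interior of each such cone or outside it. As $X_i$ is bounded, for small $\epsilon$ the gradient of $f_i$ lies in exactly the same cones throughout $X_i$. The optimal index sets thus correspond to the optimal bases of the linear subproblem, with the same regions and the same solutions. Lemmas 1 and 2 remain valid with $c_i$ replaced by $c_i-2\epsilon x_i^t$. Only finitely many points need to be checked.

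In Lemma 3, the free activities with zero reduced payoff have independent columns. A change of order $\epsilon$ in $\pi$ restores these zeros and preserves all the other signs.

In Lemma 4, the activities with zero reduced payoff are at level zero, where their coefficients are unperturbed. All other comparisons are strict. The same prices therefore give the same local optima, with values below $2$.

In Lemma 5, the perturbed convex functions $\Phi$ converge to the original uniformly on compact sets. The original has a nonempty compact set of minimizers, so the perturbed minimizers exist and approach that set. The signs of the reduced payoffs that determine the conclusion, and the bounds needed in Lemma 2, hold strictly throughout that set. They persist for small $\epsilon$.

The transitions are consequently as before. The comparison with one-third of the optimum was strict, and $x=0$ still has payoff zero. ∎

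## 6. LIMITS OF THE LOWER BOUND

TWO NATURAL strengthenings would be to use only one coupling constraint, or to allow every choice of improving direction. The following results stand in the way of each. Let $N_i$ be the number of regions of subsystem $i$.

### 6.1 One Coupling Constraint

With one resource, the interval between the lowest ask and the highest bid can only shrink. This prevents a counter from being reset.

**THEOREM 3.** *Let* (1) *be a linear or strictly concave quadratic program with $m=1$ and a finite optimum. Assume that distinct regions of a subsystem have disjoint interiors. Let $1<p\le\infty$, and for $p=\infty$ break ties in* (3) *in favor of the least $\sum_i|z_i|$. Then every run takes at most $1+\sum_i(N_i-1)$ iterations.*

*Proof.* Now let $\beta_i$ and $\alpha_i$ be the right and left derivatives of the concave nondecreasing function $v_i$, with $\alpha_i=+\infty$ at the left end of its domain. Put $\beta=\max_i\beta_i$. Put $\alpha=\min_i\alpha_i$ if the resource is exhausted, and $\alpha=0$ otherwise. At a nonoptimal allocation, $\beta>\alpha$.

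First, the direction chosen satisfies

$$z_i<0\ \Rightarrow\ \alpha_i<\beta,\qquad\qquad z_i>0\ \Rightarrow\ \beta_i>\alpha . \tag{10}$$

Indeed, $z$ has a positive component, and it has a negative one if the resource is exhausted. A component violating (10) could be partly canceled against one of opposite sign without loss of value. If the resource is not exhausted, a violating positive component could simply be reduced. Either operation shortens $z$, contradicting optimality for $p<\infty$ and the tie rule for $p=\infty$.

Some subsystem with $\beta_i=\beta$ has $z_i>0$. Otherwise (10) gives it $z_i=0$, and exchanging that component with a positive one improves (3). Likewise, when the resource is exhausted, some subsystem with $\alpha_i=\alpha$ has $z_i<0$.

Next, $\beta$ never increases and $\alpha$ never decreases from one iteration to the next. Let $\lambda\ge0$ be the multiplier of the next master problem. A subsystem whose allocation rises has old bid and new ask at least $\lambda$. One whose allocation falls has old ask and new bid at most $\lambda$. Some allocation rises, and some allocation falls if the resource was exhausted. Hence $\alpha\le\lambda\le\beta$. The assertion follows by concavity, together with the fact that $\lambda=0$ if the new allocation leaves any resource unused.

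Now consider a nonoptimal master solution, and let $\lambda$ be its multiplier. Either $\beta>\lambda$ or $\alpha<\lambda$.

If $\beta>\lambda$, every highest bidder is at the right endpoint of its region, and one of them leaves that region in Step 3. It never returns. A one-point region cannot be selected in Step 3. Returning to a longer region would require $z_i<0$ at the same endpoint, where the ask is at least the present $\beta$ and hence at least every later $\beta$. This is excluded by (10).

If $\alpha<\lambda$, the resource is exhausted, and the symmetric argument applies to a lowest asker. Every transition therefore abandons some region permanently. ∎

### 6.2 Other Improving Directions

In the linear case a short sequence of transitions exists for any $m$. The argument is the usual one for the acyclicity of visibility in a subdivision induced by a convex function (cf. EDELSBRUNNER [3]).

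**THEOREM 4.** *Let* (1) *be a linear program whose subproblems satisfy* (5), *and let $y^*$ be an optimal allocation. If Step 3 uses $z=y^*-y'$ in place of a steepest direction, there are at most $1+\sum_i(N_i-1)$ iterations.*

*Proof.* The direction is feasible and improving, so it forces at least one change of basis. Let $l_i$ and $l_i^+$ be the affine value functions of the old and new bases of a subsystem that changes. They agree at $y_i'$. Also $l_i\ge v_i=l_i^+$ at $y_i'+\theta z_i$ for small $\theta>0$. Equality there would make the old basis feasible, by (5) and complementary slackness. Hence $l_i^+(y_i^*)<l_i(y_i^*)$, and no subsystem returns to an earlier region. ∎

This rule presupposes an optimal solution. Its purpose is to show that Theorem 1 cannot be extended to all improving directions.

## 7. DISCUSSION

WE CONCLUDE with a comparison and some questions left open.

### 7.1 Comparison with Tangential Approximation

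On our examples the piecewise approach takes at most $10^k$ iterations, so the order $2^{\Theta(k)}$ is exact. Geoffrion's tangential approximation approach solves the linear examples in $O(k)$ iterations, provided that the domains of the $v_i$ are entered explicitly and basic multipliers are used. Each of its iterations either proves optimality or finds a new one among at most $10k$ linear supports. Two of the three approaches of reference 6 can thus differ exponentially on a problem with two coupling constraints.

Lemma 3 certifies all the master problems of the counting phase with only $2n$ different price vectors. What changes between visits to the same price is the set of activities held at zero. The piecewise approach repeatedly discards supports that tangential approximation would retain.

### 7.2 Open Questions

The lower bounds do not cover $p=1$, or transition rules that work directly from the multipliers of (2). It would be useful to know whether two coupling constraints also defeat those rules. Our coefficients have polynomial length for fixed $p$ but range over many orders of magnitude, so the examples say little about well-scaled problems.

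Finally, the proof of Theorem 4 uses linearity in an essential way. We do not know whether a quadratic program with subsystems of bounded size can force superpolynomially many iterations under every choice of improving directions.
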